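\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\parskip=\smallskipamount

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\bW}{\boldsymbol W}
\newcommand{\bY}{\boldsymbol Y}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\Ra}{\Rightarrow}
\let\phi=\varphi

\title[Representer Theorems in Arbitrary Dimension]{Necessary and Sufficient Conditions for the Localised Representer Theorem in Arbitrary Dimension}
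\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A.~Gheondea and C.~Tilki proved that their localised, semisupervised and multiview learning problem has a minimiser, and that every minimiser is a kernel expansion, if the loss functions are continuous and bounded from below and the underlying Hilbert spaces are finite dimensional. We determine when this conclusion holds in arbitrary dimension. It holds for all kernels and all translates of the losses if and only if the losses are weakly sequentially lower semicontinuous and their sum has no singular point, a local condition on finite dimensional sections. We also characterise the kernels for which it holds with all losses, and show that, for every kernel and all losses as above, it holds, with uniqueness, for a dense set of translates. The conditions are made explicit for radial, integral and metric losses. A toy model shows that the dense set can be meagre.
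\end{abstract}

\keywords{operator valued kernels, multiview learning, nonconvex loss functions, representer theorem, weak lower semicontinuity, proximal subgradient}
\subjclass[2020]{Primary 68T05; Secondary 46E22, 49J45, 49J52}
\maketitle

\section{Introduction}

A representer theorem states that a minimiser of a regularised empirical risk is a \emph{kernel expansion} $\sum_j K_{x_j}a_j$ over the sample points. It replaces a search for a function by a search for coefficients. For scalar kernels such results go back to \cite{KW}, and they hold for arbitrary loss functions \cite{SHS}. The regularisers that admit them were characterised in \cite{AMP} and \cite{DS}. For operator valued kernels see \cite{MP} and, for semisupervised and multiview learning, \cite{MBM}.

Gheondea and Tilki \cite{GT} let the spaces and the losses of \cite{MBM} depend on the input point. They also pointed out that, for infinite dimensional coefficient spaces, the kernel expansions need not form a closed subspace, so that the usual projection argument is insufficient. Their general theorem, \cite[Theorem 2.11]{GT}, gives existence and representation of minimisers for continuous losses bounded from below, provided that the coefficient spaces are finite dimensional. In arbitrary dimension, \cite[Theorem 3.7]{GT} gives the representation for G\^ateaux differentiable losses, with the existence of a minimiser as a hypothesis.

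Other results with infinite dimensional outputs concern special losses. Least squares are treated in \cite{Kadri}, and convex losses, by duality, in \cite{Laforgue} and \cite{Lambert}. For locally Lipschitz losses, the representation of an existing minimiser can be read off from the nonsmooth chain rule \cite[Chapter 2]{CLSW}. Recently, \cite{MST} obtained existence and representation for a nonconvex geodesic loss on the Hilbert sphere, with kernels that are scalar multiples of the identity. The general framework of \cite{DJ} starts from the equality $(\ker L)^\perp=\Ran L^*$, which requires a closed range. We know of no earlier necessary and sufficient condition on either the losses or the kernel.

In this article we give such conditions, for continuous losses bounded from below. Our main result, Theorem~\ref{t:main}, says that minimisers exist for all kernels and all translates of the losses exactly when the losses are weakly sequentially lower semicontinuous, and that minimisers are always kernel expansions exactly when the total loss has no singular point in the sense of \eqref{e:sing}. For losses that depend on the residual, translating means changing the labels. The conditions can be checked in practice. For instance, in infinite dimension the loss $\|y-z\|^p$ satisfies them if and only if $p\geq1$, and the loss $(\|y-z\|-\epsilon)_+^p$, with $\epsilon>0$, if and only if $p\geq 1/2$. When the conditions fail, a large part of \cite[Theorem 2.11]{GT} survives: by Theorem~\ref{t:dense}, for every kernel its conclusion holds after an arbitrarily small translation.

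Three known techniques are used. The necessity of weak lower semicontinuity is a statement in the spirit of James's weak compactness theorem, and we derive it from Simons' inequality \cite{Simons}. Theorem~\ref{t:dense} uses proximal subgradients of a value function, a method from \cite{CLW} and \cite[Chapter 1]{CLSW}. Subsection~\ref{ss:approx} adapts the duality between variational and approximate source conditions from the theory of inverse problems, see \cite{Flemming} and \cite{Flemming2}.

The article is arranged as follows. Section~\ref{s:main} sets up the problem and proves the main theorem. In Section~\ref{s:fixed} the kernel is fixed. There we prove the density theorem, describe all minimisers that a given modulus of continuity can produce, and characterise the kernels that work for every loss. Section~\ref{s:special} treats radial, integral and metric losses and ends with a toy model. Two auxiliary lemmas are proved in the appendices.

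\section{A Representer Theorem in Arbitrary Dimension}\label{s:main}

\subsection{The Localised Learning Problem.}
All Hilbert spaces are real and of arbitrary dimension. The sufficient conditions below apply to complex spaces too, since taking real parts of the inner products changes neither norms nor adjoints.

Let $\{\cW_x\}_{x\in X}$ and $\{\cY_x\}_{x\in X}$ be bundles of Hilbert spaces over a set $X$, and let $K$ be a symmetric positive semidefinite kernel with $K(x,x')\in\cB(\cW_{x'},\cW_x)$. Its reproducing kernel Hilbert space is denoted by $\cH_K$. The operators $K_x\colon\cW_x\to\cH_K$, $K_xw=K(\cdot,x)w$, are bounded and $f(x)=K_x^*f$, see \cite[Subsection 2.1]{GT}.

The data are distinct points $x_1,\ldots,x_{l+u}$ and, for $j\leq l$, labels $y_j\in\cY_j:=\cY_{x_j}$ and loss functions $V_{x_j}\colon\cY_j\times\cY_j\to\RR$. Put $\bW^{l+u}=\bigoplus_{j\leq l+u}\cW_{x_j}$, $\bY^l=\bigoplus_{j\leq l}\cY_j$, and
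\[
\phi_j=V_{x_j}(y_j,\cdot),\qquad \Phi(z)=\frac1l\sum_{j=1}^l\phi_j(z_j),\quad z\in\bY^l.
\]
By a \emph{model} we mean a choice of the bundle $\{\cW_x\}$, the kernel $K$, operators $C_x\in\cB(\cW_x,\cY_x)$, a selfadjoint positive semidefinite $M\in\cB(\bW^{l+u})$, and numbers $\gamma_A>0$, $\gamma_I\geq0$. Given a model, define
\[
Sf=(f(x_j))_{j\leq l+u},\qquad Cw=(C_{x_j}w_j)_{j\leq l},\qquad E=CS,\qquad E_j=C_{x_j}K_{x_j}^*.
\]
For an \emph{offset} $b\in\bY^l$, the map to be minimised over $\cH_K$ is
\begin{equation}\label{e:problem}
\cI_b(f)=\frac1l\sum_{j=1}^lV_{x_j}\bigl(y_j,C_{x_j}f(x_j)+b_j\bigr)+\gamma_A\|f\|^2+\gamma_I\langle Sf,MSf\rangle .
\end{equation}
The problem of \cite{GT} is the case $b=0$. If $V_{x_j}(y,z)$ depends only on $z-y$, then $\cI_b$ is that same problem with the labels $y_j-b_j$.

The kernel expansions form the subspace
\[
\cH_{K,\bx}=\Ran S^*=\Bigl\{\sum_{j=1}^{l+u}K_{x_j}a_j\Bigm| a_j\in\cW_{x_j}\Bigr\}.
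\]
The operator $A=\gamma_AI+\gamma_IS^*MS$ is positive and boundedly invertible, so $\langle f,h\rangle_A=\langle Af,h\rangle$ is an equivalent inner product, and $\cI_b(f)=\Phi(Ef+b)+\|f\|_A^2$. With $z=Ef+b$ we have
\begin{equation}\label{e:incr}
\cI_b(f+h)-\cI_b(f)=\Phi(z+Eh)-\Phi(z)+2\langle f,h\rangle_A+\|h\|_A^2 .
\end{equation}
Since $Af-\gamma_Af\in\Ran S^*$ for every $f$,
\begin{equation}\label{e:Af}
f\in\cH_{K,\bx}\iff Af\in\cH_{K,\bx}.
\end{equation}

The following lemma supplies our counterexamples. It is proved in Appendix~\ref{a:real}.

\begin{lemma}\label{l:real}
Let $\cH$ be a Hilbert space and let $T\in\cB(\cH,\bY^l)$ be injective. There are a model with $\cW_x=\cY_x$, $C_x=I$, $M=0$, and a unitary identification of $\cH_K$ with $\cH$, under which $E=T$, $\cH_{K,\bx}=\Ran T^*$ and
$\cI_b(h)=\Phi(Th+b)+\|h\|^2$.
\end{lemma}

\subsection{Singular Points of a Loss Function.}
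We call $z\in\bY^l$ a \emph{singular point} of $\Phi$ if there are an infinite orthonormal sequence $(e_k)$ in $\bY^l$ and numbers $c_k\geq0$ such that, for every $n$,
\begin{equation}\label{e:sing}
\Phi\Bigl(z+\sum_{k=1}^nt_ke_k\Bigr)\geq\Phi(z)+\sum_{k=1}^n(t_k-c_kt_k^2)\quad\text{for all $t\in\RR^n$ near $0$}.
\end{equation}
The neighbourhood may depend on $n$, and the $c_k$ may grow arbitrarily fast. Thus the finite dimensional sections of $\Phi$ are supported at $z$ by paraboloids whose slopes combine to the sequence $(1,1,\ldots)\notin\ell^2$.

We need a fact from linear algebra, proved in Appendix~\ref{a:unb}.

\begin{lemma}\label{l:unb}
Let $\Lambda$ be an unbounded linear functional on a linear subspace $\cR$ of a Hilbert space.

\emph{(a)} $\Lambda$ is unbounded on $\cR\cap\cZ$ for every closed subspace $\cZ$ of finite codimension.

\emph{(b)} $\cR$ contains an orthonormal sequence $(e_k)$ with $\Lambda(e_k)=1$ for all $k$.
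\end{lemma}

The next proposition makes no global assumption on the losses.

\begin{proposition}\label{p:suff}
In any model, let $f$ be a local minimiser of $\cI_b$. Then $Af\in\overline{\Ran E^*}$. If $z=Ef+b$ is not a singular point of $\Phi$, then $2Af=-E^*\xi$ for some $\xi\in\bY^l$. For any such $\xi$ we have $f=\sum_{j=1}^{l+u}K_{x_j}a_j$, with $a\in\bW^{l+u}$ satisfying
\begin{equation}\label{e:system}
(\gamma_AI+\gamma_IMK[\bx])a=-\tfrac12C^*\xi,\qquad K[\bx]=[K(x_i,x_j)]_{i,j\leq l+u}.
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{e:incr}, for all small $h$,
\begin{equation}\label{e:loc}
\Phi(z+Eh)\geq\Phi(z)-2\langle f,h\rangle_A-\|h\|_A^2 .
\end{equation}
Applying this to small multiples, of both signs, of $h\in\ker E$ gives $\langle Af,h\rangle=0$. Hence $Af\in\overline{\Ran E^*}$, and $\Lambda(Eh)=-2\langle f,h\rangle_A$ is a well defined linear functional on $\Ran E$.

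Suppose that $\Lambda$ is unbounded. Lemma~\ref{l:unb} gives orthonormal vectors $e_k=Eh_k$ with $\Lambda(e_k)=1$. By the Schwarz inequality,
\[
\Bigl\|\sum_{k=1}^nt_kh_k\Bigr\|_A^2\leq\sum_{k=1}^nc_kt_k^2,\qquad c_k:=2^k\|h_k\|_A^2 .
\]
So \eqref{e:loc}, with $h=\sum_{k\leq n}t_kh_k$, yields \eqref{e:sing}.

Consequently, if $z$ is not singular, then $\Lambda=\langle\xi,\cdot\rangle$ on $\Ran E$ for some $\xi$, that is, $2Af=-E^*\xi$. This equation says that $f=S^*a$, where $\gamma_Aa=-\frac12C^*\xi-\gamma_IMSf$. As $Sf=SS^*a=K[\bx]a$, we obtain \eqref{e:system}.
\end{proof}

Conversely, every singular point produces a minimiser that is not a kernel expansion.

\begin{proposition}\label{p:nec}
Let $\Phi$ be continuous and bounded from below, with a singular point $z$. Then there are a model and an offset $b$ such that $\cI_b$ has a unique minimiser $f$, and $f\notin\cH_{K,\bx}$.
\end{proposition}

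\begin{proof}
Take $e_k$ and $c_k$ as in \eqref{e:sing}. For finitely supported sequences $t$ put
\[
G(t)=\Phi\Bigl(z+\sum_kt_ke_k\Bigr)-\Phi(z)-\sum_kt_k .
\]
We first make \eqref{e:sing} global, by constructing $d_k\geq c_k+2^k$ such that, for every $n$,
\begin{equation}\label{e:global}
G(t)+\sum_{k=1}^nd_kt_k^2>0,\qquad t\in\RR^n\setminus\{0\}.
\end{equation}
For $n=0$ there is nothing to prove. Given $d_1,\ldots,d_{n-1}$, consider on $\RR^n$ the function
\[
H(t)=G(t)+\sum_{k<n}d_kt_k^2+(c_n+2^n)t_n^2 .
\]
It is continuous, it tends to $+\infty$ at infinity because $\Phi$ is bounded from below, and it is strictly positive on a punctured neighbourhood of $0$ by \eqref{e:sing}. Hence the set $\{t\neq0\mid H(t)\leq0\}$ is compact. By the induction hypothesis this set misses the hyperplane $t_n=0$. So $-H(t)/t_n^2\leq\kappa$ on it, for some $\kappa\geq0$, and $d_n=c_n+2^n+\kappa+1$ satisfies \eqref{e:global}.

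Let $s_k=(2d_k)^{-1/2}$, a square summable sequence. Apply Lemma~\ref{l:real} to
\[
T\colon\ell^2\to\bY^l,\qquad Th=\sum_ks_kh_ke_k,
\]
and put $f=(-s_k/2)_k$ and $b=z-Tf$. For finitely supported $h$, \eqref{e:incr} and \eqref{e:global} give
\[
\cI_b(f+h)-\cI_b(f)=G\bigl((s_kh_k)_k\bigr)+\|h\|^2\geq\tfrac12\|h\|^2 .
\]
By continuity the inequality between the outer terms holds for all $h\in\ell^2$, so $f$ is the unique minimiser. If $f=T^*\xi$, then $\langle\xi,e_k\rangle=-1/2$ for all $k$, contrary to Bessel's inequality.
\end{proof}

First order information often decides whether a point is singular.

\begin{proposition}\label{p:test}
Let $z\in\bY^l$ and let $\cZ\subseteq\bY^l$ be a closed subspace of finite codimension. Put $q_s(v)=(\Phi(z+sv)-\Phi(z))/s$ for $s>0$.

\emph{(a)} If $\liminf_{s\downarrow0}q_s(v)\leq L\|v\|$ for some $L$ and all $v\in\cZ$, then $z$ is not singular.

\emph{(b)} If $\Phi$ is lower semicontinuous and $\limsup_{s\downarrow0}q_s(v)<+\infty$ for all $v\in\cZ$, then $z$ is not singular.

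\emph{(c)} If there is an infinite dimensional linear subspace $\cR$ such that the quotient $(\Phi(z+v)-\Phi(z))/\|v\|$ tends to $+\infty$ as $v\to0$ within each finite dimensional subspace of $\cR$, then $z$ is singular.
\end{proposition}

\begin{proof}
Suppose that \eqref{e:sing} holds. On the linear span $\cR$ of the $e_k$, the functional $\Lambda(\sum t_ke_k)=\sum t_k$ is unbounded and satisfies $\Lambda(v)\leq\liminf_{s\downarrow0}q_s(v)$. By Lemma~\ref{l:unb} it is unbounded on $\cR\cap\cZ$, which is incompatible with the hypothesis of (a).

Under the hypothesis of (b), the closure $\cN$ of $\cR\cap\cZ$ is the union of the closed sets $\{v\in\cN\mid q_s(v)\leq m\text{ for }0<s\leq1/m\}$, $m=1,2,\ldots$. By Baire's theorem one of them has interior in $\cN$. Then $\Lambda$ is bounded from above on a nonempty relatively open subset of $\cR\cap\cZ$, hence is bounded on $\cR\cap\cZ$, again a contradiction.

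For (c), any orthonormal sequence in the given subspace satisfies \eqref{e:sing} with $c_k=0$, because $\sum_{k\leq n}t_k\leq\sqrt n\,\|t\|$.
\end{proof}

\subsection{Existence of Minimisers.}
We recall Simons' inequality \cite[Lemma 2]{Simons}, written for infima.

\begin{theorem}[Simons]\label{t:simons}
Let $(g_n)$ be a uniformly bounded sequence of real functions on a nonempty set $B$. Assume that $\sum_n\lambda_ng_n$ attains its infimum on $B$ whenever $\lambda_n\geq0$ and $\sum_n\lambda_n=1$. Then
\[
\inf_{z\in B}\liminf_{n\to\infty}g_n(z)\leq\sup\Bigl\{\inf_Bg\Bigm| g\text{ is a finite convex combination of the }g_n\Bigr\}.
\]
\end{theorem}

It implies that any failure of weak lower semicontinuity is detected by a quadratic penalty.

\begin{lemma}\label{l:exist}
Let $\psi$ be a real valued function on a Hilbert space $\cY$, lower semicontinuous in norm and bounded from below. If $\psi$ is not weakly sequentially lower semicontinuous at $0$, then there is a positive, boundedly invertible $Q\in\cB(\cY)$ such that $\psi(z)+\langle Qz,z\rangle$ has no minimiser.
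\end{lemma}

\begin{proof}
Choose $z_k\to0$ weakly with $\sup_k\psi(z_k)<\psi(0)$. The sequence is bounded, so there are $\epsilon>0$ and $\beta<\beta'<\psi(0)$ such that $\psi_\epsilon:=\psi+\epsilon\|\cdot\|^2$ satisfies $\psi_\epsilon(z_k)\leq\beta$ for all $k$. Since $\psi>\beta'$ near $0$ and $\psi$ is bounded from below, there is $c>0$ with
\begin{equation}\label{e:beta}
\psi_\epsilon(z)+c\|z\|^2\geq\beta',\qquad z\in\cY .
\end{equation}
Let $P_n$ be the orthogonal projection onto
\[
\operatorname{span}\{z_1,\ldots,z_n\}\oplus\{z_1,z_2,\ldots\}^\perp .
\]
Then $P_n\to I$ strongly. For fixed $n$, the weakly null sequence $(P_nz_k)_k$ lies in a finite dimensional space, so $\|P_nz_k\|\to0$ as $k\to\infty$.

The set $B=\{z\mid\psi_\epsilon(z)\leq\psi(0)\}$ is bounded and contains all $z_k$. The functions
\[
g_n(z)=\psi_\epsilon(z)+c\|P_nz\|^2
\]
are uniformly bounded on $B$. By \eqref{e:beta} their pointwise limit is at least $\beta'$. On the other hand, every finite convex combination $g$ of them satisfies $\inf_Bg\leq\liminf_kg(z_k)\leq\beta$. So the conclusion of Theorem~\ref{t:simons} fails, and some infinite convex combination
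\[
\sum_n\lambda_ng_n(z)=\psi(z)+\langle Qz,z\rangle,\qquad Q=\epsilon I+c\sum_n\lambda_nP_n,
\]
does not attain its infimum on $B$. A minimiser on $\cY$ would have value at most $\psi(0)$ and would therefore belong to $B$. Hence there is none.
\end{proof}

\subsection{The Characterisation of the Loss Functions.}
We can now prove the main result.

\begin{theorem}\label{t:main}
Let the losses $\phi_j=V_{x_j}(y_j,\cdot)$, $j=1,\ldots,l$, be continuous and bounded from below. The following assertions are equivalent.
\begin{itemize}
\item[\emph{(a)}] For every model and every offset $b$, the map $\cI_b$ has a minimiser, and every minimiser has the form $\sum_{j=1}^{l+u}K_{x_j}a_j$ with $a_j\in\cW_{x_j}$.
\item[\emph{(b)}] Every $\phi_j$ is weakly sequentially lower semicontinuous, and $\Phi$ has no singular point.
\end{itemize}
More precisely, the existence statement in \emph{(a)} is equivalent to the first condition in \emph{(b)}. The representation statement is equivalent to the second condition, and it then holds for all local minimisers.
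\end{theorem}

\begin{proof}
The claims about representation follow from Propositions~\ref{p:suff} and~\ref{p:nec}.

All $\phi_j$ are weakly sequentially lower semicontinuous if and only if $\Phi$ is. In that case so is $\cI_b$. Since $\cI_b(f)\geq\inf\Phi+\gamma_A\|f\|^2$, a minimising sequence has a weakly convergent subsequence, and its limit is a minimiser.

If $\Phi$ is not weakly sequentially lower semicontinuous at some $b$, apply Lemma~\ref{l:exist} to $\psi=\Phi(b+\cdot)$, and then Lemma~\ref{l:real} to $T=Q^{-1/2}$. With $z=Th$ we have $\cI_b(h)=\psi(z)+\langle Qz,z\rangle$, which has no minimiser.
\end{proof}

\begin{remark}\label{r:compare}
If the spaces $\cY_j$ are finite dimensional, then (b) is automatic. If the spaces $\cW_{x_j}$ are finite dimensional and $b=0$, we may replace $\cY_j$ by $\Ran C_{x_j}$ and restrict $\phi_j$ to it. This gives \cite[Theorem 2.11]{GT}.

By Proposition~\ref{p:test}(a), a point of G\^ateaux differentiability is not singular. At such a point \eqref{e:loc} shows that $\xi$ can be taken to be the gradient of $\Phi$. So Proposition~\ref{p:suff} contains \cite[Theorem 3.7]{GT}, with \eqref{e:system} as the operator form of the system of equations there. The same test covers locally Lipschitz losses, and in particular continuous convex ones.

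The offsets cannot be omitted from the implication (a)$\Ra$(b). Indeed, if $\Phi$ is least at $0$, then $f=0$ is the only minimiser of $\cI_0$ in every model, whatever $\Phi$ does elsewhere.
\end{remark}

\section{General Loss Functions and a Fixed Kernel}\label{s:fixed}

\subsection{Preliminary Results on Proximal Subgradients.}
Let $g$ be a real valued function on a Hilbert space $\cY$. A vector $\xi$ is a \emph{proximal subgradient} of $g$ at $b$ if there are $\sigma,\eta>0$ such that
\begin{equation}\label{e:prox}
g(b+v)\geq g(b)+\langle\xi,v\rangle-\sigma\|v\|^2,\qquad\|v\|<\eta .
\end{equation}
The following facts are contained in Theorems 3.1 and 7.3 of \cite[Chapter 1]{CLSW}.

\begin{theorem}\label{t:prox}
Let $g\colon\cY\to\RR$ be lower semicontinuous.

\emph{(a)} The points at which $g$ has a proximal subgradient are dense in $\cY$.

\emph{(b)} If all proximal subgradients of $g$ at points of an open convex set $U$ have norm at most $L$, then $g$ is $L$-Lipschitz on $U$.
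\end{theorem}

\subsection{The Representer Theorem for a Dense Set of Offsets.}
Neither condition of Theorem~\ref{t:main}(b) is assumed in the next result.

\begin{theorem}\label{t:dense}
Fix any model, and let the losses $\phi_j$ be lower semicontinuous and bounded from below. For all $b$ in a dense subset of $\bY^l$, the map $\cI_b$ has a unique minimiser, this minimiser belongs to $\cH_{K,\bx}$, and every minimising sequence converges to it in norm.
\end{theorem}

\begin{proof}
Let $m(b)=\inf\cI_b$ and let $g(b)=\sup_{r>0}\inf_{\|v\|<r}m(b+v)$ be its lower semicontinuous envelope. It is real valued, since $\inf\Phi\leq g\leq m\leq\Phi$. By Theorem~\ref{t:prox}(a) it suffices to consider an offset $b$ at which \eqref{e:prox} holds for some $\xi,\sigma,\eta$. Put $f=-\frac12A^{-1}E^*\xi$, which lies in $\cH_{K,\bx}$ by \eqref{e:Af}. We claim that
\begin{equation}\label{e:claim}
b_n\to b\ \text{ and }\ \cI_{b_n}(f_n)\to g(b)\quad\text{imply}\quad f_n\to f .
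\end{equation}

Let $w_n=2Af_n+E^*\xi=2A(f_n-f)$ and fix $\delta>0$ with $\delta\|E\|<\eta$. Choose $h_n$ with $\|h_n\|\leq\delta$ and $\langle w_n,h_n\rangle=-\delta\|w_n\|$, and put $v_n=b_n-b-Eh_n$. For large $n$ we have $\|v_n\|<\eta$, hence
\begin{align*}
g(b)+\langle\xi,v_n\rangle-\sigma\|v_n\|^2&\leq g(b+v_n)\leq\cI_{b+v_n}(f_n+h_n)\\
&=\cI_{b_n}(f_n)+2\langle Af_n,h_n\rangle+\|h_n\|_A^2 .
\end{align*}
The equality holds because the argument of $\Phi$ is $Ef_n+b_n$ on both sides. Rearranging gives
\[
\delta\|w_n\|\leq(\sigma\|E\|^2+\|A\|)\delta^2+o(1).
\]
Letting $n\to\infty$ and then $\delta\to0$ shows that $w_n\to0$, which proves \eqref{e:claim}.

By the definition of $g$, sequences as in \eqref{e:claim} exist. Lower semicontinuity of $\Phi$ then gives $\cI_b(f)\leq g(b)\leq m(b)$. Thus $f$ is a minimiser and $m(b)=g(b)$. Now \eqref{e:claim}, with $b_n=b$, applies to every minimising sequence, and this also gives uniqueness.
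\end{proof}

\subsection{Approximation by Kernel Expansions.}\label{ss:approx}
In \cite[Lemma 2.9]{GT} a function is projected onto the closure of $\cH_{K,\bx}$. Projecting instead onto expansions with bounded coefficients gives a quantitative result. Fix a model. For $R\in[0,\infty)^l$ let
\[
D_R=\Bigl\{\frac1{2l}A^{-1}E^*\xi\Bigm|\xi\in\bY^l,\ \|\xi_j\|\leq R_j\text{ for all }j\Bigr\}.
\]
This set is convex and weakly compact, and it lies in $\cH_{K,\bx}$ by \eqref{e:Af}. Let $P_Rf$ be the point of $D_R$ nearest to $f$ in the norm $\|\cdot\|_A$.

\begin{lemma}\label{l:proj}
For all $f,h\in\cH_K$,
\[
2\langle f,h\rangle_A+\|h\|_A^2+\frac1l\sum_{j=1}^lR_j\|E_jh\|\geq-\|f-P_Rf\|_A^2,
\]
with equality for $h=P_Rf-f$.
\end{lemma}

\begin{proof}
Put $p=P_Rf$. We have
\[
\frac1l\sum_jR_j\|E_jh\|=2\max_{q\in D_R}\langle q,-h\rangle_A\geq-2\langle p,h\rangle_A,
\]
with equality for $h=p-f$, because $\langle q-p,f-p\rangle_A\leq0$ for $q\in D_R$. Also $2\langle f-p,h\rangle_A+\|h\|_A^2\geq-\|f-p\|_A^2$, with equality for the same $h$.
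\end{proof}

A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. For $r\geq0$ put $\omega^*(r)=\sup_{t\geq0}(\omega(t)-rt)\in[0,\infty]$. Being the infimum of its affine majorants, $\omega$ satisfies $\omega(t)=\inf_{r\geq0}(rt+\omega^*(r))$.

\begin{theorem}\label{t:modulus}
Fix a model and a modulus $\omega$. For $f\in\cH_K$ the following assertions are equivalent.
\begin{itemize}
\item[\emph{(a)}] $f$ minimises $\cI_0$ for some losses such that $|\phi_j(z)-\phi_j(z')|\leq\omega(\|z-z'\|)$ for all $j,z,z'$.
\item[\emph{(b)}] $\|f-P_Rf\|_A^2\leq\frac1l\sum_{j=1}^l\omega^*(R_j)$ for all $R\in[0,\infty)^l$.
\item[\emph{(c)}] $f$ minimises $\cI_0$ for $V_{x_j}(y,z)=\omega(\|z-y\|)$ and $y_j=E_jf$.
\end{itemize}
\end{theorem}

\begin{proof}
(a)$\Ra$(b). Put $h=P_Rf-f$. From \eqref{e:incr}, the inequalities $\omega(t)\leq R_jt+\omega^*(R_j)$, and the equality case of Lemma~\ref{l:proj}, we get
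\[
0\leq\cI_0(P_Rf)-\cI_0(f)\leq\frac1l\sum_j\omega^*(R_j)-\|f-P_Rf\|_A^2 .
\]
(b)$\Ra$(c). For the losses and labels in (c),
\[
\cI_0(f+h)-\cI_0(f)=\inf_R\Bigl(2\langle f,h\rangle_A+\|h\|_A^2+\frac1l\sum_j\bigl(R_j\|E_jh\|+\omega^*(R_j)\bigr)\Bigr),
\]
which is nonnegative by Lemma~\ref{l:proj} and (b).

(c)$\Ra$(a). A modulus is subadditive and nondecreasing, so the losses in (c) satisfy the estimate in (a).
\end{proof}

For $\omega(t)=t^\alpha$ with $0<\alpha<1$, we have $\omega^*(r)=(1-\alpha)(\alpha/r)^{\alpha/(1-\alpha)}$. So a minimiser for $\alpha$-H\"older losses lies at distance $O(r^{-\alpha/(2-2\alpha)})$ from $D_{(r,\ldots,r)}$.

\subsection{The Characterisation of the Kernels.}
We now find the exact replacement for the hypothesis of finite dimension in \cite[Theorem 2.11]{GT}.

\begin{theorem}\label{t:kernel}
Fix a model, and let the $\phi_j$ range over all continuous functions bounded from below.

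\emph{(a)} $\cI_0$ has a minimiser for all such losses if and only if $C_{x_j}K(x_j,x_j)C_{x_j}^*$ is compact for $j=1,\ldots,l$.

\emph{(b)} All minimisers of $\cI_0$, for all such losses, belong to $\cH_{K,\bx}$ if and only if $\overline{\Ran E^*}\subseteq\cH_{K,\bx}$.
\end{theorem}

\begin{proof}
(a) The operator in question is $E_jE_j^*$, so the condition says that $E$ is compact. If it holds, then $f\mapsto\Phi(Ef)$ is weakly sequentially continuous, and a minimiser exists as in the proof of Theorem~\ref{t:main}.

Suppose that $T=E_jA^{-1/2}$ is not compact for some $j$. For some $\delta>0$, the spectral subspace $\cN$ of $T^*T$ corresponding to $[\delta,\infty)$ is infinite dimensional. Let $P_\cN$ be the orthogonal projection onto it. The bounded operator $U=T(T^*T|_\cN)^{-1}P_\cN$ satisfies $T^*U=P_\cN=U^*T$. Take an orthonormal sequence $(e_k)$ in $\cN$ and put
\[
D=\sum_k\Bigl(2-\frac1k\Bigr)\langle\cdot,e_k\rangle e_k,\qquad\phi_j(z)=l\exp(-\langle DU^*z,U^*z\rangle),
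\]
with all other losses zero. In the variable $h=A^{1/2}f$,
\[
\cI_0(f)=\exp(-\langle Dh,h\rangle)+\|h\|^2 .
\]
The function $e^{-2s}+s$ has its minimum $\mu=(1+\log2)/2<1$ at $s_0=(\log2)/2$. Since $\langle Dh,h\rangle<2\|h\|^2$ for $h\neq0$, and $\cI_0(0)=1$, we have $\cI_0>\mu$ everywhere. Along $h=\sqrt{s_0}\,e_k$ the values tend to $\mu$. So there is no minimiser.

(b) The inclusion is sufficient by the first assertion of Proposition~\ref{p:suff} and \eqref{e:Af}. If it fails, choose $f$ with $Af\in\overline{\Ran E^*}\setminus\cH_{K,\bx}$. Then $f\notin\cH_{K,\bx}$, while $d(r)=\|f-P_{(r,\ldots,r)}f\|_A^2$ tends to $0$ as $r\to\infty$. Hence $\omega(t)=\inf_{r\geq0}(rt+d(r))$ is a modulus. By Lemma~\ref{l:proj},
\[
2\langle f,h\rangle_A+\|h\|_A^2\geq-\omega\Bigl(\frac1l\sum_j\|E_jh\|\Bigr)\geq-\sum_j\omega(\|E_jh\|)
\]
for all $h$. By \eqref{e:incr}, $f$ minimises $\cI_0$ for the losses $\phi_j(z)=l\,\omega(\|z-E_jf\|)$.
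\end{proof}

\begin{remark}
The losses constructed in (a) are bounded and infinitely differentiable. So the existence hypothesis of \cite[Theorem 3.7]{GT} cannot be dropped for any model in which $E$ is not compact.
\end{remark}

\section{Special Loss Functions}\label{s:special}

In this section the losses depend only on $z-y$. Offsets are then changes of labels, and Theorem~\ref{t:main}(a) is a statement about the original problem of \cite{GT}, for all models and all labels.

\subsection{Radial Loss Functions.}
Let $V_{x_j}(y,z)=g_j(\|z-y\|^2)$, with $g_j\colon[0,\infty)\to\RR$ continuous and bounded from below. Let $J$ be the set of those $j\leq l$ for which $\cY_j$ is infinite dimensional.

\begin{theorem}\label{t:radial}
The following assertions are equivalent.
\begin{itemize}
\item[\emph{(a)}] For all models and labels, minimisers exist and all of them belong to $\cH_{K,\bx}$.
\item[\emph{(b)}] The functions $g_j$, $j\in J$, are nondecreasing and, for every $\tau\in[0,\infty)^J$,
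\begin{equation}\label{e:radial}
\liminf_{s\downarrow0}\frac1{\sqrt s}\sum_{j\in J}\bigl(g_j(\tau_j+s)-g_j(\tau_j)\bigr)<\infty .
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
We check the conditions of Theorem~\ref{t:main}(b), and may assume $J\neq\emptyset$. If $g_j$ is nondecreasing, or if $j\notin J$, then $\phi_j$ is weakly sequentially lower semicontinuous. Conversely, let $j\in J$, let $\|r\|^2=\tau$, and take an orthonormal sequence $(e_k)$ in $\cY_j$ orthogonal to $r$. Since $r+\sqrt s\,e_k\to r$ weakly, weak sequential lower semicontinuity gives $g_j(\tau)\leq g_j(\tau+s)$.

Now assume monotonicity and denote the sum in \eqref{e:radial} by $\Delta_\tau(s)$. Given $z$, put $\tau_j=\|z_j-y_j\|^2$ for $j\in J$; every $\tau$ arises in this way. The closed subspace
\[
\cZ=\{v\in\bY^l\mid v_j\perp z_j-y_j\text{ for }j\in J,\ v_j=0\text{ for }j\notin J\}
\]
has finite codimension, and for $v\in\cZ$,
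\[
l\bigl(\Phi(z+v)-\Phi(z)\bigr)=\sum_{j\in J}\bigl(g_j(\tau_j+\|v_j\|^2)-g_j(\tau_j)\bigr)\leq\Delta_\tau(\|v\|^2).
\]
If \eqref{e:radial} holds for $\tau$, then $z$ is not singular by Proposition~\ref{p:test}(a). If it fails, choose linear isometries $U_j\colon\ell^2\to\{z_j-y_j\}^\perp\subseteq\cY_j$ for $j\in J$, and let $\cR\subseteq\cZ$ consist of the vectors $(U_jt)_{j\in J}$, $t\in\ell^2$. On $\cR$ the middle sum above equals $\Delta_\tau(\|v\|^2/|J|)$, so $z$ is singular by Proposition~\ref{p:test}(c).
\end{proof}

\begin{example}
Condition (b) holds whenever the $g_j$ are nondecreasing and locally H\"older of order $1/2$. This includes the exponential least squares loss $1-\exp(-\|z-y\|^2)$ of \cite{GT}, and the nonconvex, nondifferentiable losses $\min\{1,\|z-y\|\}$ and $\log(1+\|z-y\|)$.

Let $J\neq\emptyset$ and $p,\epsilon>0$. For $\|z-y\|^p$ the only critical value is $\tau_j=0$, where the increment is $s^{p/2}$, so (a) holds if and only if $p\geq1$. For $(\|z-y\|-\epsilon)_+^p$ it is $\tau_j=\epsilon^2$, where the increment is asymptotic to $(s/(2\epsilon))^p$, so (a) holds if and only if $p\geq1/2$. For $1/2\leq p<1$ this loss is neither differentiable nor locally Lipschitz.
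\end{example}

\subsection{Integral Loss Functions.}
Let $\cY_j=L^2[0,1]$ and
\[
V_{x_j}(y,z)=\int_0^1\rho_j\bigl(z(\theta)-y(\theta)\bigr)\,d\theta,
\]
where $\rho_j\colon\RR\to\RR$ is continuous and $0\leq\rho_j(s)\leq c(1+s^2)$ for some $c$. These losses are continuous by Vitali's convergence theorem.

\begin{theorem}\label{t:integral}
\emph{(a)} Minimisers exist for all models and labels if and only if every $\rho_j$ is convex.

\emph{(b)} All minimisers, for all models and labels, belong to $\cH_{K,\bx}$ if and only if there is $L$ such that
\begin{equation}\label{e:lip}
|\rho_j(s)-\rho_j(t)|\leq L(1+|s|+|t|)\,|s-t|,\qquad s,t\in\RR,\quad j\leq l .
\end{equation}
\end{theorem}

\begin{proof}
(a) By Theorem~\ref{t:main} this reduces to a classical fact, whose proof we recall. A continuous convex functional is weakly lower semicontinuous. Conversely, if $r_k$ are the Rademacher functions, then $s+tr_k\to s$ weakly, so weak sequential lower semicontinuity gives $2\rho_j(s)\leq\rho_j(s+t)+\rho_j(s-t)$. Together with continuity, this is convexity.

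(b) If \eqref{e:lip} holds, then $\Phi$ is locally Lipschitz by the Schwarz inequality, so it has no singular point. Suppose that, for some $j$, \eqref{e:lip} fails for every $L$, and put $\rho=\rho_j/l$. By Theorem~\ref{t:prox}(b), applied on bounded intervals, for every $k$ there is a point $s_k$ at which $\rho$ has a proximal subgradient $\lambda_k$ with $|\lambda_k|>2^k(1+|s_k|)$. Let $\sigma_k$ be the corresponding constant in \eqref{e:prox}.

Choose disjoint intervals $B_k\subset[0,1]$ of lengths $\lambda_k^{-2}$. The functions $e_k=\lambda_k1_{B_k}$ are orthonormal in $\cY_j\subseteq\bY^l$, and $r=\sum_ks_k1_{B_k}$ belongs to $L^2[0,1]$. Take $z$ with $z_j=y_j+r$. For small $t\in\RR^n$,
\[
\Phi\Bigl(z+\sum_{k\leq n}t_ke_k\Bigr)-\Phi(z)=\sum_{k\leq n}\frac{\rho(s_k+\lambda_kt_k)-\rho(s_k)}{\lambda_k^2}\geq\sum_{k\leq n}(t_k-\sigma_kt_k^2).
\]
So $z$ is singular, and Theorem~\ref{t:main} completes the proof.
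\end{proof}

In particular, the function $1-\exp(-s^2)$ always yields a minimiser when it is applied to the norm of the residual, but not when it is applied pointwise and integrated.

\subsection{Metric Loss Functions.}
Let each $V_{x_j}$ be a continuous translation invariant pseudometric. This means that $V_{x_j}(y,z)=p_j(z-y)$, with $p_j$ continuous, even and subadditive, and $p_j(0)=0$.

\begin{theorem}\label{t:metric}
All minimisers, for all models and labels, belong to $\cH_{K,\bx}$ if and only if each $p_j$ is Lipschitz on some closed subspace of finite codimension in $\cY_j$.
\end{theorem}

\begin{proof}
Since $\Phi(z+v)-\Phi(z)\leq\frac1l\sum_jp_j(v_j)$, the condition is sufficient by Propositions~\ref{p:test}(a) and~\ref{p:suff}.

Suppose that $p=p_j$ violates the condition. The function $q(v)=\sup_{t>0}p(tv)/t$ is a lower semicontinuous seminorm on $\cY_j$ with values in $[0,\infty]$. By lower semicontinuity, $\cD=\{v\mid q(v)<\infty\}$ is complete under $\|\cdot\|+q$. If $\cD$ had finite algebraic codimension, it would be closed in $\cY_j$, as is any range of finite codimension of a bounded operator between Banach spaces. The open mapping theorem would then give $p\leq q\leq L\|\cdot\|$ on $\cD$, and by subadditivity $p$ would be Lipschitz there.

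So there is an infinite dimensional linear subspace $\cR\subseteq\cY_j$ with $\cR\cap\cD=\{0\}$. Let $s_n\downarrow0$, and let $v_n$ be unit vectors in a finite dimensional subspace of $\cR$, converging to $v$. For $t>0$ and $k_n=\lceil t/s_n\rceil$, subadditivity gives
\[
\frac{p(s_nv_n)}{s_n}\geq\frac{p(k_ns_nv_n)}{k_ns_n}\longrightarrow\frac{p(tv)}t .
\]
Hence $\liminf_np(s_nv_n)/s_n\geq q(v)=\infty$. By compactness of finite dimensional spheres, Proposition~\ref{p:test}(c) applies at $z=(y_1,\ldots,y_l)$. Proposition~\ref{p:nec} finishes the proof.
\end{proof}

\subsection{A Toy Model.}
We show that ``dense'' cannot be replaced by ``residual'' in Theorem~\ref{t:dense}. Let $l=1$, $\cY_1=\ell^2$, and, with subscripts now denoting coordinates in $\ell^2$,
\[
V(y,z)=\sum_{k\geq1}2^{-k}\sin\bigl(2^k(z_k-y_k)\bigr).
\]
This loss is bounded and continuous. Take the model of Lemma~\ref{l:real} with the compact operator $T=\operatorname{diag}(2^{-k})$. For the label $y$,
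\[
\cI_0(h)=\sum_{k\geq1}\bigl(2^{-k}\sin(h_k-2^ky_k)+h_k^2\bigr).
\]
A minimiser exists by Theorem~\ref{t:kernel}(a), and it is unique because every summand is strictly convex. It satisfies
\[
2^kh_k=-\tfrac12\cos(h_k-2^ky_k),\qquad k\geq1 .
\]
Now $h\in\Ran T^*$ means that $(2^kh_k)\in\ell^2$. Since $h\in\ell^2$ and the cosine is Lipschitz, this is equivalent to
\[
\sum_{k\geq1}\cos^2(2^ky_k)<\infty .
\]
For each $N$, the labels for which this sum is at most $N$ form a closed set that contains no finitely supported sequence, and hence has empty interior. So the labels whose minimiser is a kernel expansion form a dense but meagre set, which does not contain $y=0$.

\appendix

\section{Proof of Lemma~\ref{l:real}}\label{a:real}
For $j\leq l$ let $T_{x_j}\colon\cH\to\cY_j$ be the $j$th component of $T$, and put $T_x=0$ for all other $x\in X$. The kernel $K(x,x')=T_xT_{x'}^*$ is symmetric and positive semidefinite. For $h\in\cH$ let $f_h(x)=T_xh$. The map $h\mapsto f_h$ is injective, so it transports the inner product of $\cH$ to its range. For $w\in\cY_x$ we have
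\[
K(\cdot,x)w=f_{T_x^*w},\qquad\langle f_h,f_{T_x^*w}\rangle=\langle T_xh,w\rangle=\langle f_h(x),w\rangle .
\]
By uniqueness of the reproducing kernel Hilbert space, this range is $\cH_K$, and $K_x$ corresponds to $T_x^*$. With $C_x=I$, $M=0$ and $\gamma_A=1$, all assertions follow.

\section{Proof of Lemma~\ref{l:unb}}\label{a:unb}
(a) Let $P$ be the orthogonal projection onto $\cZ^\perp$ and let $F\colon P\cR\to\cR$ be a linear right inverse of $P|_\cR$. Both $F$ and $\Lambda F$ are bounded, since $P\cR$ is finite dimensional. For $v\in\cR$ we have $v-FPv\in\cR\cap\cZ$ and
\[
\Lambda(v)=\Lambda(v-FPv)+\Lambda(FPv).
\]
So boundedness of $\Lambda$ on $\cR\cap\cZ$ would imply boundedness on $\cR$.

(b) Suppose that $e_1,\ldots,e_n$ have been chosen, $n\geq0$. By (a), $\Lambda$ is unbounded on $\cR\cap\{e_1,\ldots,e_n\}^\perp$. This space is therefore infinite dimensional, and it contains orthonormal vectors $v,w$ with $\Lambda(v)>1$. The continuous function $\theta\mapsto\Lambda(v\cos\theta+w\sin\theta)$ exceeds $1$ at $\theta=0$ and is negative at $\theta=\pi$. A value of $\theta$ at which it equals $1$ gives $e_{n+1}$.

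\end{document}
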